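\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hP}{\widehat{\m P}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Sharp Finite-Sample Bounds for the Projection Matrix Estimate in Wideband Subspace Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the error of the rank-$K$ signal projection matrix computed from $N$ complex Gaussian snapshots. We prove that its mean square error never exceeds the classical large-$N$ formula divided by $1-\sqrt{K/N}$. The inequality has no remainder term and holds for every $N>K$, every number of sensors and every covariance matrix for which the signal subspace is defined. The factor is asymptotically the best possible at each ratio $K/N$, and a refined form of the bound is exact in the limit of high signal-to-noise ratio for each fixed $N$. These results replace the asymptotic bound on which Selva's wideband polynomial method rests. The paper also includes an explicit remainder for the bias formula and a finite-sample error bound for the polynomial estimate, with a mismatch bound for uniform linear arrays that is uniform in the directions of arrival.
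\end{abstract}

\section{Introduction}

Subspace methods in array processing start from the projection matrix $\hP_0$ onto the $K$ principal eigenvectors of a sample covariance matrix. In the wideband method of Selva \cite{Selva}, one such matrix is computed in each frequency bin, and a polynomial is fitted to all of them. The analysis of the method reduces to the first two moments of $\hP_0$. For $N$ complex Gaussian snapshots whose covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_M$ and signal projection matrix $\m P$, the main result of \cite{Selva} is a first-order formula for the bias together with the bound
\begin{multline}\label{eq:selva}
\E\{\|\hP_0-\m P\|_F^2\}\\
\le\frac{8}{N(\lambda_K-\lambda_{K+1})^2}\sum_{k\le K}\lambda_k\sum_{\ell>K}\lambda_\ell+o(1/N).
\end{multline}
The remainder depends on $M$ and on the eigenvalues in an unspecified way, so (\ref{eq:selva}) gives no guarantee at any particular $N$.

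The large-$N$ value of the left-hand side is classical \cite{Anderson,Kaveh}. It is
\begin{equation}\label{eq:eps0}
\eps_0\equiv\frac2N\sum_{k\le K}\sum_{\ell>K}\frac{\lambda_k\lambda_\ell}{(\lambda_k-\lambda_\ell)^2}.
\end{equation}
The statistical literature, mostly written for real data, goes beyond this limit in three ways. First, there are non-asymptotic upper bounds. They give the right order up to constants in spiked models \cite{Cai}, or recover expressions like (\ref{eq:eps0}) under conditions on the effective rank or on the relative eigenvalue gaps \cite{KL,RW,JW}; lower bounds of a similar form are in \cite{Wahl}. Second, there are limit theorems in which the dimension may grow with $N$ \cite{Paul,BGN,Reduction}. Third, there are small-noise approximations \cite{DNS} and exact densities \cite{SW} at fixed $N$. To our knowledge, none of these works bounds the error by $\eps_0$ with the right constant and without conditions on the spectrum.

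We prove such a bound in the model of \cite{Selva}. For all $N>K$, all $M>K$ and all spectra with $\lambda_K>\lambda_{K+1}$,
\begin{equation}\label{eq:main}
\E\{\|\hP_0-\m P\|_F^2\}\le\frac{\eps_0}{1-\sqrt{K/N}}.
\end{equation}
Compared with (\ref{eq:selva}), the remainder disappears, the constant $8$ becomes $2/(1-\sqrt{K/N})$, and each pair of eigenvalues enters with its own gap. The factor does not involve $M$, which may be far larger than $N$, and we show that it is asymptotically optimal.

\subsection{Notation and main symbols}

\begin{itemize}
\item Vectors and matrices are bold, $(\cdot)^H$ is the conjugate transpose, and $\E\{\cdot\}$ is the expectation.
\item $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms.
\item The index $k$ runs over $1,\dots,K$ (signal), $\ell$ over $K+1,\dots,M$ (noise), and $m$ over $1,\dots,M$.
\item $\Delta(\m x)\equiv\prod_{i<j}(x_i-x_j)$ and $t_+\equiv\max(t,0)$.
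\item $\hP_0$ is the estimate in one bin, $\hP_1(f)$ the polynomial fit, and $\hP_2(f)$ the rank-$K$ projection matrix nearest to $\hP_1(f)$.
\end{itemize}

\section{Outline of the argument and paper organization}

A perturbation expansion cannot give (\ref{eq:main}), since the inequality must also hold when signal and noise eigenvalues of the sample covariance matrix mix. We use three monotonicity properties instead.

The first is that discarding one noise dimension can only increase the mean leakage of $\hP_0$ into another one. This reduces the problem to $M=K+1$, where only the smallest eigenvalue and its eigenvector matter. The second is that this eigenvalue is positively correlated with the error of its eigenvector, so it is enough to bound the error weighted by the eigenvalue. The third is that the weighted error increases with $N$, and is therefore bounded by its classical limit.

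Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:moments} states the moment bounds and derives them from four lemmas, whose proofs are in the appendices. Sec.~\ref{sec:wide} applies the bounds to the wideband polynomial estimate.

\section{Signal model in one frequency bin}\label{sec:model}

The data are $N$ independent, zero-mean, circular complex Gaussian snapshots with covariance matrix
\[
\m R=\m Q\m\Lambda\m Q^H,\qquad \m\Lambda=\diag(\lambda_1,\dots,\lambda_M),
\]
where $\m Q$ is unitary, $1\le K<\min(M,N)$ and
\[
\lambda_1\ge\dots\ge\lambda_K>\lambda_{K+1}\ge\dots\ge\lambda_M>0.
\]
In the array model of \cite{Selva} all the $\lambda_\ell$ are equal to the noise power, but we do not need this. $\m P$ projects onto the first $K$ columns of $\m Q$, and $\hP_0$ onto the $K$ principal eigenvectors of the sample covariance matrix.

Express the snapshots in the basis $\m Q$ and collect them in an $M\times N$ matrix $\m X$. Its $m$th row is $\sqrt{\lambda_m}\,\m z_m^H$, where the $\m z_m$ are independent standard complex Gaussian $N$-vectors. Let $x_1\ge x_2\ge\cdots$ and $\m u_1,\m u_2,\dots$ be the eigenvalues and unit eigenvectors of $\m W\equiv\m X\m X^H$. The nonzero eigenvalues are almost surely simple, and they are also those of $\m X^H\m X=\sum_m\lambda_m\m z_m\m z_m^H$. Put
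\[
\m\Pi\equiv\m Q^H\hP_0\m Q=\sum_{i\le K}\m u_i\m u_i^H .
\]
With the $\m z_m$ fixed, differentiation of a simple eigenvalue gives
\begin{equation}\label{eq:HF}
\lambda_m\frac{\partial x_i}{\partial\lambda_m}=x_i|[\m u_i]_m|^2,\quad
\Pi_{mm}=\lambda_m\frac{\partial}{\partial\lambda_m}\sum_{i\le K}\log x_i .
\end{equation}

Multiplying a row of $\m X$ by a phase factor does not change the law of $\m X$. Hence $\E\{\m\Pi\}$ is diagonal, a symmetry also used in \cite{Fan}. Define
\[
e_k\equiv1-\E\{\Pi_{kk}\},\qquad e_\ell\equiv\E\{\Pi_{\ell\ell}\}.
\]
Since $\tr\m\Pi=K$, we have $\sum_ke_k=\sum_\ell e_\ell$. The mean square error is then
\begin{equation}\label{eq:mse}
\eps\equiv\E\{\|\hP_0-\m P\|_F^2\}=2\sum_\ell e_\ell=\sum_me_m ,
\end{equation}
which is also the nuclear norm of the bias $\E\{\hP_0\}-\m P$.

\section{Finite-sample bounds on the first two moments of $\hP_0$}\label{sec:moments}

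Define
\[
b_{k,\ell}\equiv\frac{\lambda_k\lambda_\ell}{N(\lambda_k-\lambda_\ell)^2},\quad
\beta_k\equiv\sum_\ell b_{k,\ell},\quad \beta_\ell\equiv\sum_kb_{k,\ell},
\]
so that $\eps_0=\sum_m\beta_m$, and let $\beta\equiv\max_m\beta_m$. The bias formula of \cite{Selva} is $\E\{\hP_0\}=\m P+\m Q\m\Lambda_b\m Q^H+o(1/N)$, with
\[
\m\Lambda_b\equiv\diag(-\beta_1,\dots,-\beta_K,\beta_{K+1},\dots,\beta_M).
\]
We also need the quantities
\begin{gather*}
T_\ell\equiv\sum_k\frac{\lambda_k}{\lambda_k-\lambda_\ell},\qquad
N_\ell\equiv N-\min\{T_\ell,\sqrt{NK}\},\\
\eps_1\equiv2\sum_\ell\frac{N}{N_\ell}\beta_\ell\le\frac{\eps_0}{1-\sqrt{K/N}} .
\end{gather*}

\begin{theorem}\label{th:main}
In the model of Sec.~\ref{sec:model}, every noise direction satisfies
\begin{equation}\label{eq:entry}
e_\ell\le\frac1{N_\ell}\sum_k\frac{\lambda_k\lambda_\ell}{(\lambda_k-\lambda_\ell)^2}.
\end{equation}
Moreover,
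\begin{equation}\label{eq:two}
\frac{\eps_0}{1+4\beta}\le\E\{\|\hP_0-\m P\|_F^2\}\le\eps_1,
\end{equation}
\begin{equation}\label{eq:bias}
\big\|\E\{\hP_0\}-\m P-\m Q\m\Lambda_b\m Q^H\big\|_*\le(1+8\beta)\eps_1-\eps_0 .
\end{equation}
\end{theorem}

The upper bound in (\ref{eq:two}) contains (\ref{eq:main}). Since $\eps_0$ is at most a quarter of the leading term of (\ref{eq:selva}), the remainder there can be deleted whenever $N\ge16K/9$. For a fixed spectrum, the width of the interval in (\ref{eq:two}) and the right-hand side of (\ref{eq:bias}) are both $O(1/N^2)$. Finally, projection matrices of equal rank satisfy $\|\hP_0-\m P\|_2^2\le\frac12\|\hP_0-\m P\|_F^2$, so each component of $\hP_0$ has mean square error at most $\eps_1/2$.

The proof rests on four lemmas. The first removes all noise dimensions but one.

\begin{lemma}\label{lem:del}
Let $\ell$ and $\ell'$ be distinct noise indices. If row $\ell'$ of $\m X$ is deleted and $\m\Pi$ is recomputed with the same $K$, then $e_\ell$ does not decrease.
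\end{lemma}

In the next two lemmas, $M=K+1$ and the $\lambda_m$ are distinct. We write $x\equiv x_M$ for the smallest eigenvalue of $\m W$, and $\eta\equiv\Pi_{MM}=1-|[\m u_M]_M|^2$ for the error of its eigenvector.

\begin{lemma}\label{lem:fkg}
$\E\{x\eta\}\ge\E\{x\}\,\E\{\eta\}$.
\end{lemma}

\begin{lemma}\label{lem:fpp}
$\E\{x\}\ge\lambda_M(N-T_M)$ and $\E\{x\eta\}\le\lambda_MN\beta_M$.
\end{lemma}

The last lemma, valid for any $M$, is a complex version of Wahl's Cram\'er--Rao argument for equivariant estimators \cite{Wahl}. It is used only for the lower bound in (\ref{eq:two}) and for (\ref{eq:bias}).

\begin{lemma}\label{lem:cr}
$\E\{|\Pi_{k\ell}|^2\}\ge b_{k,\ell}(1-e_k-e_\ell)^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\ell$. By repeated use of Lemma~\ref{lem:del}, it suffices to prove (\ref{eq:entry}) for the $K+1$ eigenvalues $\lambda_1,\dots,\lambda_K,\lambda_\ell$. If these are distinct and $T_\ell<N$, Lemmas~\ref{lem:fkg} and \ref{lem:fpp} give
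\[
e_\ell=\E\{\eta\}\le\frac{\E\{x\eta\}}{\E\{x\}}\le\frac{N\beta_\ell}{N-T_\ell}.
\]
By dominated convergence, $e_\ell$ is continuous in the eigenvalues, so ties among the $\lambda_k$ are allowed. This proves (\ref{eq:entry}) when $T_\ell\le\sqrt{NK}$. If $T_\ell>\sqrt{NK}$, put $t_k\equiv\lambda_k/(\lambda_k-\lambda_\ell)$. Then
\[
N\beta_\ell=\sum_k(t_k^2-t_k)\ge\frac{T_\ell^2}{K}-T_\ell>N-\sqrt{NK},
\]
and (\ref{eq:entry}) holds because its right-hand side exceeds one. Summing over $\ell$ and using (\ref{eq:mse}) gives $\eps\le\eps_1$.

Since $\m\Pi$ and $\m I-\m\Pi$ are projection matrices, we have $e_\ell\ge\sum_k\E\{|\Pi_{k\ell}|^2\}$ and $e_k\ge\sum_\ell\E\{|\Pi_{k\ell}|^2\}$. Lemma~\ref{lem:cr} and the inequality $(1-t)^2\ge1-2t$ then yield
\[
\sum_m(\beta_m-e_m)_+\le4\sum_{k,\ell}b_{k,\ell}(e_k+e_\ell)\le4\beta\eps .
\]
Thus $\eps_0-\eps\le4\beta\eps$, which is the lower bound in (\ref{eq:two}). The left-hand side of (\ref{eq:bias}) equals
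\[
\sum_m|e_m-\beta_m|=\eps-\eps_0+2\sum_m(\beta_m-e_m)_+ ,
\]
and this is at most $(1+8\beta)\eps_1-\eps_0$.
\end{proof}

The next theorem, proved in App.~\ref{ap:sharp}, shows that both upper bounds are sharp.

\begin{theorem}\label{th:sharp}
(a) Fix $M$, $N$, $K$ and the signal eigenvalues, and multiply the noise eigenvalues by $\theta\to0$. Then $\eps/\eps_1\to1$ and $\eps/\eps_0\to N/(N-K)$.

(b) Let $C(N,K)$ be the supremum of $\eps/\eps_0$ over all $M$ and all spectra. If $N\to\infty$ and $K/N\to c\in[0,1)$, then $C(N,K)\to1/(1-\sqrt c)$.
\end{theorem}

Part (a), applied with equal signal eigenvalues and white noise, also shows that (\ref{eq:selva}) is false without its remainder when $N<4K/3$.

\section{Application to the wideband polynomial estimate}\label{sec:wide}

Consider $R$ independent bins with distinct frequencies $f_r\in[f_A,f_B]$. Each follows the model of Sec.~\ref{sec:model}, with signal projection matrix $\m P(f_r)$ and bound $\eps_1(f_r)$. The estimate of \cite{Selva} is the least-squares polynomial of order $Q<R$ fitted to the matrices $\hP_0(f_r)$. For non-random positive weights it has the form
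\[
\hP_1(f)=\sum_{r=1}^Rd_r(f)\hP_0(f_r),
\]
where the real coefficients $d_r(f)$ reproduce every polynomial of order at most $Q$. We do not assume that $\m P(f)$ is such a polynomial. Let $\mu_Q$ be the infimum of $\max_{f\in[f_A,f_B]}\|\m P(f)-\m G(f)\|_F$ over matrix polynomials $\m G$ of order at most $Q$.

\begin{corollary}\label{cor:wide}
For every $N>K$ and $f\in[f_A,f_B]$,
\begin{multline*}
\E\{\|\hP_1(f)-\m P(f)\|_F^2\}\le\sum_rd_r(f)^2\eps_1(f_r)\\
+\Big[\mu_Q+\sum_r|d_r(f)|\Big(\mu_Q+\frac{\eps_1(f_r)}{\sqrt2}\Big)\Big]^2 .
\end{multline*}
The mean square error of $\hP_2(f)$ is at most four times this bound.
\end{corollary}

\begin{proof}
By independence and (\ref{eq:two}), the first sum bounds the variance. In each bin, the squared Frobenius norm of the bias is $\sum_me_m^2\le2(\eps/2)^2$. Since the $d_r$ reproduce polynomials,
\[
\Big\|\sum_rd_r(f)\m P(f_r)-\m P(f)\Big\|_F\le\Big(1+\sum_r|d_r(f)|\Big)\mu_Q .
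\]
Hence the bracket bounds the norm of the bias of $\hP_1(f)$. For the last claim, $\|\hP_2-\hP_1\|_F\le\|\m P-\hP_1\|_F$ by the definition of $\hP_2$, and the triangle inequality applies.
\end{proof}

In \cite{Selva}, the mismatch is evaluated numerically. For a uniform linear array it can be bounded in closed form. With half-wavelength spacing at frequency $f_o$, the signal subspace is spanned by the vectors $[1,\zeta_k,\dots,\zeta_k^{M-1}]^T$, where
\[
\zeta_k(f)\equiv e^{-j\pi(1+f/f_o)\gamma_k}
\]
and $\gamma_k\in[-1,1]$ is the sine of the $k$th angle of arrival. Where some of the $\zeta_k$ coincide, $\m P(f)$ is defined by continuity.

\begin{proposition}\label{pr:ula}
Let $\alpha\equiv f_o/(2KM(f_B-f_A))$ and $\rho\equiv\alpha+\sqrt{1+\alpha^2}$. For all $Q$ and all directions of arrival, however close to each other,
\[
\mu_Q\le\frac{4\sqrt K}{\rho-1}\,\rho^{-Q}.
\]
\end{proposition}

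The proof is in App.~\ref{ap:ula}. We do not claim that this rate is optimal. It does make every term in Corollary~\ref{cor:wide} explicit.

\section{Conclusions}

For complex Gaussian snapshots, the classical formula for the mean square error of the signal projection matrix becomes an upper bound at every $N>K$ once $N$ is replaced by $N-\sqrt{NK}$. This correction is asymptotically optimal, and it leads to a finite-sample guarantee for wideband polynomial fitting.

The results have three limitations. The proof uses the exact complex Wishart law, so it does not cover the real or non-Gaussian data treated in \cite{Cai,KL,RW,JW}. The bias in the signal directions is controlled in nuclear norm, and not entry by entry as in (\ref{eq:entry}). For finite $N$ and $K$, we only locate $C(N,K)$ between $N/(N-K)$ and $1/(1-\sqrt{K/N})$.

\appendices

\section{Deletion of a noise dimension}

We prove Lemma~\ref{lem:del}. For a positive semidefinite $N\times N$ matrix of rank at least $K$, let $\Phi$ be the sum of the logarithms of its $K$ largest eigenvalues. Fix one such matrix $\m Z$, take independent standard complex Gaussian vectors $\m z$ and $\m z'$, and put $\m B\equiv\m z\m z^H/a$ and $\m B'\equiv\m z'\m z'^H/a'$ with $a,a'>0$. Define
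\begin{multline*}
J(a,a')\equiv\E\{\Phi(\m Z+\m B)+\Phi(\m Z+\m B')\\
-\Phi(\m Z+\m B+\m B')-\Phi(\m Z)\}.
\end{multline*}
We claim that $J$ is non-increasing in $a$.

The claim implies the lemma. Indeed, condition on $\m Z=\sum_{m\ne\ell,\ell'}\lambda_m\m z_m\m z_m^H$, which has rank at least $K$, and take $a=1/\lambda_\ell$ and $a'=1/\lambda_{\ell'}$. By (\ref{eq:HF}), $-a\,\partial J/\partial a$ is the conditional mean of $\Pi_{\ell\ell}$ after the deletion minus its conditional mean before it. Differentiation under the expectation is valid because $\Phi$ is Lipschitz in $\log a$ with constant at most $K$.

Let us prove the claim. $J$ is continuous in $(\m Z,a,a')$ by dominated convergence. So we may assume that $\delta\equiv a-a'\ne0$ and that $\m Z$ has eigenvalues $y_1>\dots>y_N>0$. Let $\m w$, $\m w'$ and $\m x$ be the ordered spectra of $\m Z+\m B$, $\m Z+\m B'$ and $\m Z+\m B+\m B'$. It is known \cite[Sec.~2.2]{DW} that $\m w$ has density
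\[
a^N\frac{\Delta(\m w)}{\Delta(\m y)}\,e^{-a\sum_i(w_i-y_i)}
\]
on the set $w_1>y_1>w_2>\dots>w_N>y_N$. Apply this formula twice. In the joint density of $(\m w,\m x)$ the factor $\Delta(\m w)$ cancels. Therefore, given $\m x$, the variable $w_i$ has a density $g_i(t)\propto e^{-\delta t}$ on $[L_i,U_i]$, where, for $i\le K$,
\[
L_i\equiv\max(y_i,x_{i+1}),\quad U_i\equiv\min(y_{i-1},x_i),\quad y_0\equiv\infty .
\]
Exchanging $a$ and $a'$ shows that, given $\m x$, the variable $w_i'$ has the reflected density $g_i(L_i+U_i-t)$. (This reflection is the continuous Bender--Knuth involution \cite{BK}.)

Integration by parts gives, conditionally on $\m x$,
\begin{align*}
\E\{1/w_i\}&=g_i(U_i)\log U_i-g_i(L_i)\log L_i+\delta\E\{\log w_i\},\\
\E\{1/w_i'\}&=g_i(L_i)\log U_i-g_i(U_i)\log L_i-\delta\E\{\log w_i'\}.
\end{align*}
Since $g_i'=-\delta g_i$ and $g_i$ integrates to one, $g_i(L_i)-g_i(U_i)=\delta$. Subtracting the two lines,
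\begin{equation}\label{eq:ibp}
\E\{\log(w_iw_i')\}=\log(L_iU_i)+\frac{\E\{1/w_i\}-\E\{1/w_i'\}}{\delta}.
\end{equation}
Now $U_1=x_1$ and $L_iU_{i+1}=y_ix_{i+1}$, so
\[
\prod_{i\le K}L_iU_i=\frac{L_K}{y_K}\prod_{i\le K}x_iy_i .
\]
Sum (\ref{eq:ibp}) over $i\le K$ and average over $\m x$. With $h(a)\equiv\E\{\sum_{i\le K}1/w_i\}$, we obtain the identity
\begin{equation}\label{eq:J}
J(a,a')=\frac{h(a)-h(a')}{a-a'}+\E\Big\{\Big(\log\frac{x_{K+1}}{y_K}\Big)_+\Big\}.
\end{equation}

The last term is non-increasing in $a$, because $x_{K+1}$ is. As for the first term, $\sum_{i\le K}1/w_i$ is the sum of the $K$ smallest eigenvalues of
\[
(\m Z+\m B)^{-1}=\m Z^{-1}-\frac{\m Z^{-1}\m z\m z^H\m Z^{-1}}{a+\m z^H\m Z^{-1}\m z}.
\]
It is therefore the minimum of $\tr[\m F(\m Z+\m B)^{-1}]$ over rank-$K$ projection matrices $\m F$. Each of these traces is concave in $a$, so $h$ is concave. Its divided difference in (\ref{eq:J}) is then non-increasing in $a$, and the claim follows.

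\section{Correlation between the smallest eigenvalue and the eigenvector error}

We prove Lemma~\ref{lem:fkg}. Here and in App.~\ref{ap:fpp}, $M=K+1\le N$, $n\equiv N-K$ and $a_m\equiv1/\lambda_m$, so that $a_1<\dots<a_M$. The density of $\m W$ is proportional to $(\det\m W)^{n-1}e^{-\tr(\m\Lambda^{-1}\m W)}$.

\subsection{Joint density}

Put $s_i\equiv x-x_i$ for $i\le K$, so that $s_1<\dots<s_K<0$. With $\m U\equiv[\m u_1,\dots,\m u_K]$, we have $\m W=x\m I-\m U\diag(\m s)\m U^H$. By Weyl's integration formula, the density of $x$, $\m s$ and the eigenvectors, relative to Lebesgue and Haar measure, is proportional to
\[
x^{n-1}e^{-x\tr\m\Lambda^{-1}}\Delta(\m s)^2\,e^{\tr[\m U^H\m\Lambda^{-1}\m U\diag(\m s)]}\prod_is_i^2(x-s_i)^{n-1}.
\]
Let $\nu_1<\dots<\nu_K$ be the eigenvalues of $\m U^H\m\Lambda^{-1}\m U$. They depend only on $\m u_M$, through
\[
\m u_M^H(t\m I-\m\Lambda^{-1})^{-1}\m u_M=\frac{\prod_i(t-\nu_i)}{\prod_m(t-a_m)}.
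\]
The residue at $t=a_M$ gives
\begin{equation}\label{eq:eta}
\eta=1-\prod_{i\le K}\frac{a_M-\nu_i}{a_M-a_i}.
\end{equation}
Under Haar measure, $\m\nu$ has density proportional to $|\Delta(\m\nu)|$ on the box $a_i<\nu_i<a_{i+1}$ \cite{Bary}. Given $\m u_M$, the Harish-Chandra--Itzykson--Zuber formula \cite[Eq.~(3.2)]{DW} says that the Haar average of $e^{\tr[\m U^H\m\Lambda^{-1}\m U\diag(\m s)]}$ is a constant times $D/|\Delta(\m\nu)\Delta(\m s)|$, where
\[
D\equiv\det[e^{\nu_is_j}]_{i,j\le K}.
\]
Thus $(x,\m s,\m\nu)$ has density
\begin{equation}\label{eq:dens}
p\propto x^{n-1}e^{-x\tr\m\Lambda^{-1}}D\prod_{i<j}(s_j-s_i)\prod_is_i^2(x-s_i)^{n-1}
\end{equation}
on the set defined by $x>0$, $s_1<\dots<s_K<0$ and $a_i<\nu_i<a_{i+1}$. This set is open, convex and closed under component-wise maxima and minima.

\subsection{Total positivity}

We check that all mixed second derivatives of $\log p$ are non-negative. This is immediate for $\log(s_j-s_i)$ and $\log(x-s_i)$, and the factors in one variable do not contribute. For $D$ we use a standard total positivity argument. Every determinant $\det[e^{\nu_is_j}]$ with increasing arguments is positive, whatever its size \cite{Karlin}. Below, a prime marks a slightly larger value, and only the arguments that vary are displayed.

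For $i<j$, the three-term Pl\"ucker relation gives
\[
D(\nu_i,\nu_j)D(\nu_i',\nu_j')-D(\nu_i,\nu_j')D(\nu_i',\nu_j)=D_1D_2>0.
\]
Here $D_1$ and $D_2$ are the determinants, with sorted arguments, in which the pair $(\nu_i,\nu_j)$ is replaced by $(\nu_i,\nu_i')$ and by $(\nu_j,\nu_j')$. The same holds for a pair $(s_i,s_j)$. For any $i$ and $j$, the Desnanot--Jacobi identity gives
\[
D(\nu_i,s_j)D(\nu_i',s_j')-D(\nu_i,s_j')D(\nu_i',s_j)=D_+D_->0.
\]
Here $D_+$, of size $K+1$, contains all of $\nu_i,\nu_i',s_j,s_j'$, and $D_-$, of size $K-1$, contains none of them. Letting the increments tend to zero shows that the mixed derivatives of $\log D$ are non-negative.

Given two points $\m v$ and $\m v'$ of the support, integrate these derivatives over the parallelogram with vertices $\m v\wedge\m v'$, $\m v$, $\m v\vee\m v'$ and $\m v'$. The result is
\[
p(\m v\vee\m v')\,p(\m v\wedge\m v')\ge p(\m v)\,p(\m v').
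\]
The FKG inequality \cite{FKG,KR} states that, under a density with this property, component-wise non-decreasing functions have non-negative covariance. Both $x$ and, by (\ref{eq:eta}), $\eta$ are non-decreasing functions of $(x,\m s,\m\nu)$ on the support. This proves the lemma.

\section{Monotonicity in the number of snapshots}\label{ap:fpp}

We prove Lemma~\ref{lem:fpp}. Fix $a_1,\dots,a_K$, write $a\equiv a_M$, and define
\[
\psi_n(a)\equiv a\,\E\{x\}-n .
\]
By (\ref{eq:HF}), $a\,\partial x/\partial a=-x(1-\eta)$, and so
\begin{equation}\label{eq:psider}
\psi_n'(a)=\E\{x\eta\}.
\end{equation}

\subsection{Percolation formula}

Give the cells of an $M\times N$ array independent exponential weights, with rate $a_m$ in row $m$, and order the cells component-wise. We use the following known identity. Jointly in $r$, the sum $x_1+\dots+x_r$ has the law of the largest weight of a union of $r$ chains. It follows from \cite[Th.~3.1 and Lemma~4.1]{DW} and Greene's theorem \cite{Greene}; see also \cite[Th.~2]{AvMW}. The first-passage form of the smallest eigenvalue that we now deduce from it is of the type studied in \cite{DMO}.

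Taking $r=M$ and $r=M-1$ shows that $x$ has the law of the least weight of a set whose complement is a union of $M-1$ chains. By Dilworth's theorem, these are the sets that meet every antichain of size $M$. Such an antichain has one cell in each row, with strictly decreasing column indices. Reverse the columns and shift row $m$ to the left by $m-1$ places. The antichains become the sequences of cells $(m,c_m)$ with
\[
1\le c_1\le\dots\le c_M\le n .
\]
After this relabelling, extend the rows indefinitely to the right with independent weights of the same rates, so that all values of $n$ are coupled.

Let $\xi_i$ be the least weight of a set in the first $K$ rows that meets all sequences $c_1\le\dots\le c_K\le i$. Then $0=\xi_0\le\xi_1\le\cdots$. Let $\Gamma_i/a$ be the total weight of the first $i$ cells of row $M$. The joint law of the $\xi_i$ and $\Gamma_i$ does not depend on $a$, and $\E\{\Gamma_n\}=n$.

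Suppose that a set meets all sequences of length $M$, and let $i\le n$ be the largest index such that it meets all sequences $c_1\le\dots\le c_K\le i$. If $i<n$, it misses a sequence with $c_K=i+1$, so it must contain the cells $(M,c)$ for $i<c\le n$. Conversely, a set that meets all sequences $c_1\le\dots\le c_K\le i$ and contains these cells meets every sequence of length $M$. Hence $x$ has the law of $\min_{0\le i\le n}[\xi_i+(\Gamma_n-\Gamma_i)/a]$, and
\[
\psi_n(a)=\E\Big\{\min_{0\le i\le n}(a\xi_i-\Gamma_i)\Big\}.
\]
So $\psi_n$ is concave in $a$ and non-increasing in $n$. Besides, $\psi_n'(a)=\E\{\xi_{i_n}\}$, where $i_n$ is the almost surely unique minimizer. Since $i_{n+1}$ is either $i_n$ or $n+1$, the derivative $\psi_n'(a)$ is non-decreasing in $n$.

\subsection{Limit for large $n$}

The eigenvalues of $\m W$ have density proportional to $\Delta(\m x)\det[e^{-a_ix_j}]\prod_jx_j^{n-1}$. Expanding the determinant gives
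\[
\E\{x\}=\frac{\E\{\Delta(\m\omega)\min_m\omega_m\}}{\E\{\Delta(\m\omega)\}},
\]
where the $\omega_m$ are independent gamma variables with shape $n$ and rates $a_m$. Writing $\Delta$ as a Vandermonde determinant, we find
\[
\E\{\Delta(\m\omega)\}=\Delta(\m\lambda)\prod_{i=0}^K\frac{(n+i-1)!}{(n-1)!}\ge\Delta(\m\lambda)>0.
\]
For $a>a_K$, the event $\omega_M\ne\min_m\omega_m$ has exponentially small probability as $n\to\infty$, while all moments grow polynomially. By the Cauchy--Schwarz inequality, we may replace $\min_m\omega_m$ by $\omega_M$ with an error that tends to zero. Differentiation of the gamma density with respect to its rate gives
\[
\frac{\E\{\Delta(\m\omega)\omega_M\}}{\E\{\Delta(\m\omega)\}}
=\frac na-\frac{\partial\log\Delta(\m\lambda)}{\partial a}
=\frac1a\Big(n-\sum_k\frac{a_k}{a-a_k}\Big).
\]
Therefore, for every $a>a_K$,
\[
\psi_n(a)\to\psi(a)\equiv-\sum_k\frac{a_k}{a-a_k}=K-T_M .
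\]
The $\psi_n$ are concave and $\psi$ is differentiable, so also
\[
\psi_n'(a)\to\psi'(a)=\sum_k\frac{a_k}{(a-a_k)^2}=\lambda_MN\beta_M ,
\]
where $N\beta_M$ does not depend on $N$. By monotonicity in $n$, we have $\psi_n\ge\psi$ and $\psi_n'\le\psi'$ for all $n\ge1$. In view of (\ref{eq:psider}), these are the two inequalities of the lemma.

\section{Lower bound on the off-diagonal components}

We prove Lemma~\ref{lem:cr}. Let $\m O_\theta$ be the real rotation by the angle $\theta$ from axis $k$ toward axis $\ell$. If the covariance matrix of the columns of $\m X$ is changed to $\m O_\theta\m\Lambda\m O_\theta^T$, the mean of $\m\Pi$ becomes $\m O_\theta\E\{\m\Pi\}\m O_\theta^T$. The derivative of its $(k,\ell)$ component at $\theta=0$ is $1-e_k-e_\ell$. Differentiating the Gaussian likelihood instead, we get
\[
1-e_k-e_\ell=\Big(\frac1{\lambda_\ell}-\frac1{\lambda_k}\Big)\E\{\Pi_{k\ell}(W_{k\ell}+W_{\ell k})\}.
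\]
Phase invariance gives $\E\{\Pi_{k\ell}W_{k\ell}\}=0$. Since $\E\{|W_{\ell k}|^2\}=N\lambda_k\lambda_\ell$, the lemma follows from the Cauchy--Schwarz inequality.

\section{Sharpness of the bounds}\label{ap:sharp}

We prove Theorem~\ref{th:sharp}.

(a) Let $\m v_i$ be the unit eigenvector of $\m X^H\m X$ associated with $x_i$. With noise eigenvalues $\theta\lambda_\ell$, we have
\[
\frac{\Pi_{\ell\ell}}{\theta}=\lambda_\ell\sum_{i\le K}\frac{|\m v_i^H\m z_\ell|^2}{x_i}\;\to\;\lambda_\ell\,\m z_\ell^H\m Y^\dagger\m z_\ell
\]
almost surely, where $\m Y^\dagger$ is the pseudo-inverse of $\sum_k\lambda_k\m z_k\m z_k^H$. The formula for the mean of a complex inverse Wishart matrix gives $\E\{\tr\m Y^\dagger\}=\sum_k\lambda_k^{-1}/(N-K)$. By Fatou's lemma,
\[
\liminf_{\theta\to0}\frac{e_\ell}{\theta}\ge\frac{\lambda_\ell}{N-K}\sum_k\frac1{\lambda_k}.
\]
On the other hand, $N_\ell\to N-K$ and $N\beta_\ell/\theta\to\lambda_\ell\sum_k\lambda_k^{-1}$. So (\ref{eq:entry}) gives the matching upper limit, and (a) follows by summing over $\ell$.

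(b) By (a) and Theorem~\ref{th:main}, $1\le C(N,K)\le1/(1-\sqrt{K/N})$. This settles $c=0$. For $c>0$, take $M=K+1$, $\lambda_1=\dots=\lambda_K=1$ and $\lambda_M=\lambda<1-\sqrt c$. By \cite[Th.~1.1]{BS}, almost surely
\[
\frac{x_M}{N}\to\varphi(\lambda)\equiv\lambda-\frac{c\lambda}{1-\lambda}.
\]
Write $\m W=\m\Lambda^{1/2}\m W_0\m\Lambda^{1/2}$, where $\m W_0$ does not depend on $\lambda$. Then $1/x_M$ is the largest eigenvalue of $\m W_0^{-1/2}\m\Lambda^{-1}\m W_0^{-1/2}$, so it is convex in $1/\lambda$. The limit may therefore be differentiated, and (\ref{eq:HF}) gives
\[
\Pi_{MM}\to1-\frac{\lambda\varphi'(\lambda)}{\varphi(\lambda)}=\frac{c\lambda}{(1-\lambda)(1-\lambda-c)}.
\]
This is the familiar limit for a spiked eigenvector \cite{Paul,BGN}. Since $\beta_M\to c\lambda/(1-\lambda)^2$, bounded convergence yields
\[
\frac{\eps}{\eps_0}\to\frac{1-\lambda}{1-\lambda-c}.
\]
As $\lambda\uparrow1-\sqrt c$, the right-hand side tends to $1/(1-\sqrt c)$.

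\section{Polynomial mismatch for a uniform linear array}\label{ap:ula}

We prove Proposition~\ref{pr:ula}. Let $\m S_\zeta$ map a finite sequence $(v_i)$ to the sequence $(v_{i+1}-\zeta v_i)$, which is shorter by one. These maps commute. For $\m\zeta\in(\mathbb C\setminus\{0\})^K$, let $V(\m\zeta)\subset\mathbb C^M$ be the kernel of $\m S_{\zeta_1}\cdots\m S_{\zeta_K}$. It has dimension $K$, and prescribing the first $K$ entries gives a basis that is polynomial in $\m\zeta$. For real $f$, $V(\m\zeta(f))$ is the range of $\m P(f)$. Let $\m F(f)$ be the matrix of this basis, which is an entire function of $f$. Then
\begin{equation}\label{eq:cont}
\m P(f)=\m F(f)\,[\m F(\bar f)^H\m F(f)]^{-1}\m F(\bar f)^H
\end{equation}
extends $\m P$ analytically wherever the inverse exists.

Change one node $\zeta_k$ of modulus one into $\zeta_k'=\zeta_ke^y$, with $y$ real, and call the new vector of nodes $\m\zeta'$. Given $\m v\in V(\m\zeta)$, let $\m d$ be the minimum-norm solution of
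\[
\m S_{\zeta_k'}\m d=(\zeta_k'-\zeta_k)[v_1,\dots,v_{M-1}]^T .
\]
Then $\m S_{\zeta_k'}(\m v+\m d)=\m S_{\zeta_k}\m v$, so $\m v+\m d\in V(\m\zeta')$. The matrix $\m S_{\zeta_k'}\m S_{\zeta_k'}^H$ is tridiagonal Toeplitz of size $M-1$, and its smallest eigenvalue is
\[
1+e^{2y}-2e^y\cos\frac\pi M\ge4e^y\sin^2\frac{\pi}{2M}\ge\frac{4e^y}{M^2}.
\]
Hence $\|\m d\|_2\le M\sinh(|y|/2)\|\m v\|_2$. The orthogonal projection matrices of $V(\m\zeta)$ and $V(\m\zeta')$ thus differ by at most $M\sinh(|y|/2)$ in spectral norm.

Let $|\operatorname{Im}f|\le f_o/(4KM)$. We can pass from $\m\zeta(\operatorname{Re}f)$ to $\m\zeta(f)$ by $K$ such changes with $|y|\le\pi/(4KM)$, and likewise to $\m\zeta(\bar f)$. Since $KM\ge2$, the sine of the largest angle between $V(\m\zeta(f))$ and $V(\m\zeta(\bar f))$ is at most
\[
2KM\sinh\frac{\pi}{8KM}\le4\sinh\frac\pi{16}<\frac45 .
\]
All cosines of the principal angles then exceed $3/5$. So the inverse in (\ref{eq:cont}) exists, and rewriting (\ref{eq:cont}) with orthonormal bases gives $\|\m P(f)\|_F\le\frac53\sqrt K$.

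This strip contains the Bernstein ellipse of $[f_A,f_B]$ with parameter $\rho$. By Bernstein's estimate \cite[Th.~8.1]{Trefethen}, the Chebyshev coefficient of $\m P$ of order $q$ has Frobenius norm at most $\frac{10}3\sqrt K\rho^{-q}$. Summing over $q>Q$ proves the proposition.

\end{document}
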